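# When Is Highest Density Region Prediction Possible in Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider linear regression with a nonrandom design, an intercept, any number $p<n$ of predictors, and iid error vectors of fixed dimension whose unknown distribution has a density and an exponential moment. Let $M$ be the residual projection matrix, let $S_k=\sum_{i,j}M_{ij}^k$, and let $h_f$ be the leverage of the future case. A prediction region that is asymptotically optimal for all such distributions exists if and only if $h_f\to0$ and $S_k\to\infty$ for every $k\ge2$. Otherwise no region of bounded volume has conditional coverage converging to the nominal level for all of them.

The reason is that $(1+S_k)^{-1/2}$ is the minimax rate for the $k$th error cumulant on every design. The same numbers decide which linear combinations of the errors have estimable distributions. If, in addition, all but a vanishing fraction of the leverages are at most $1-n^{-o(1)}$, the optimal region can be chosen to have at least nominal coverage for every $n$ and every error distribution.

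KEY WORDS: bootstrap, cumulants, fixed design, leverage, many predictors, multivariate regression, prediction region.

## 1. Introduction

This paper finds the designs on which the highest density region of a future response can be predicted in the multivariate linear model

$$y_i=B^Tx_i+e_i\quad(i=1,\dots,n),\qquad y_f=B^Tx_f+e_f. \tag{1}$$

The $m\times1$ errors are iid from an unknown distribution $F$. The $n\times p$ design matrix $X$ has rank $p<n$. The $x_i$ and $x_f$ are nonrandom and have first entry 1. In limits, $m$ and $F$ are fixed, while $p$, $X$, and $x_f$ may change with $n$ in any way. Since $B$ also changes, all limits and $O_P$ bounds are required to be uniform in $B$.

Let $H=X(X^TX)^{-1}X^T$, let $M=I-H$, and let $h_i=H_{ii}$. Put $w=X(X^TX)^{-1}x_f$. Then $\sum w_i=1$, and $h_f=\sum w_i^2$ is the *leverage* of $x_f$. The least squares residuals and prediction error are

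$$\hat e_i=\sum_jM_{ij}e_j,\qquad y_f-\hat y_f=e_f-\sum_iw_ie_i. \tag{2}$$

Neither changes if $F$ is translated.

Let $\mathcal E_\lambda$ be the set of zero mean distributions with $E\exp(|e|/\lambda)\le2$, and call the members of $\mathcal E=\bigcup_{\lambda>0}\mathcal E_\lambda$ *light tailed*. No symmetry or unimodality is assumed. For a density $f$, let $v(f,\gamma)$ be the smallest volume of a set with probability $\gamma$. This is the volume of the highest density region.

Fix $0<\delta<1$. For a region $\mathcal A_n$, let $\pi_n$ be the conditional probability that $y_f\in\mathcal A_n$, given the training data and any randomization used. Following Olive (2015), $\mathcal A_n$ is a *large sample prediction region* if $\pi_n\xrightarrow{P}1-\delta$. It is *asymptotically optimal* if also $\mathrm{vol}(\mathcal A_n)\xrightarrow{P}v(f,1-\delta)$, where $f$ is the error density.

Olive (2007, 2013, 2015) obtained such regions from the pseudodata $\hat y_f+\hat e_i$, for classes of unimodal and elliptically contoured errors. Stine (1985) and Zhang and Politis (2023) used the residual bootstrap. These methods need the residuals to resemble the errors. That holds when $p/n\to0$ and can fail otherwise, as Bickel and Freedman (1983) showed.

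For larger $p$, El Karoui and Purdom (2018) proposed a deconvolution that depends on a probability model for the design. Conformal and leave one out intervals allow large $p$, but average the coverage over a random $x_f$. See Lei, G'Sell, Rinaldo, Tibshirani, and Wasserman (2018) and Steinberger and Leeb (2023). Lei and Bickel (2021) gave exact tests for fixed designs when $p/n$ is small enough.

The question here is whether *any* method works on a given sequence of designs. The answer depends on the power sums

$$S_k=\sum_{i=1}^n\sum_{j=1}^n(M_{ij})^k,\qquad k\ge2. \tag{3}$$

They are nonnegative, and $S_2=n-p$, so $S_k$ may be read as the residual degrees of freedom of order $k$. The sums $S_3$ and $S_4$ occur in the estimators of skewness and kurtosis of Anscombe (1961), Pukelsheim (1980), and McCullagh and Pregibon (1987). Those papers are the closest predecessors of Section 2.

The main result, Theorem 6, is that a region asymptotically optimal for every light tailed density exists if and only if

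$$h_f\to0\quad\text{and}\quad S_k\to\infty\ \text{ for every }k\ge2. \tag{4}$$

When (4) fails, no region with volume $O_P(1)$ is even a large sample prediction region for all of these densities.

Theorem 5 gives the construction, which also treats bounded $h_f$. One version has coverage at least $1-\delta$ for every $n$, design, $x_f$, and $F$, with no moment assumption. Its optimality needs one more condition. Let $n_\mu$ be the number of cases with $1-h_i<\mu$. The condition is that some sequence $\mu=\mu_n\in(0,1]$ satisfies

$$n_\mu=o(n)\quad\text{and}\quad\log(1/\mu)=o(\log n). \tag{5}$$

Four examples show what the condition on $S_k$ means.

**Example 1.** Since $\sum_{j\ne i}M_{ij}^2=h_i(1-h_i)$, we have $S_k\ge\sum_i[(1-h_i)^k-h_i]\ge n-(k+1)p$. So in the classical case $p/n\to0$, every $S_k$ diverges, and (5) holds with $\mu=1/2$.

**Example 2.** In a one way layout, a group of size $g$ adds $g^{1-k}[(g-1)^k+(-1)^k(g-1)]$ to $S_k$. Thus all $S_k$ diverge if and only if the number of cases in groups of size at least three diverges. The paired design of Neyman and Scott (1948) has $S_k=0$ for odd $k$. Compare the identification theorem for triples of Kotlarski (1967).

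**Example 3.** Divide the cases into blocks of five, each with one residual contrast, the unit vector $u$ proportional to $(1,5,-7,-8,9)$. Then $S_k=(n/5)(\sum u_i^k)^2$. Here $S_3=0$, while every other $S_k$ is a positive multiple of $n$. The loss of this one cumulant is enough to violate (4).

**Example 4.** Draw the nonconstant columns of $X$ with iid normal entries, and then hold them fixed. The matrix $M$ is a uniformly distributed projection of rank $n-p$ in the orthogonal complement of the constants. By concentration on the sphere and the Borel–Cantelli lemma, almost surely all entries of $M-(1-p/n)I$ are $O(\theta)$, where $\theta=\sqrt{\log n/n}$. Hence for $k\ge3$,

$$S_k=n\,[1-p/n+O(\theta)]^k+O(n\theta^{k-2}).$$

So all $S_k$ diverge if and only if $\log(n-p)/\log n\to1$, and then (5) also holds. For instance, $p=n-n/\log n$ is allowed, but $p=n-n^{0.99}$ is not.

## 2. Information in the Residuals

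For a distribution $G$ and $e\sim G$, let $\kappa_k(G)$ be the homogeneous polynomial whose value at $t\in\mathbb R^m$ is the $k$th cumulant of $t^Te$. The norm of such a polynomial is its largest absolute value on the unit sphere. Let $\sigma_k(G)=(E|e-Ee|^{2k})^{1/(2k)}$, and let $d_2$ be the Mallows (quadratic Wasserstein) distance. Two standard facts will be used.

(F1) The set $\mathcal E_\lambda$ is weakly compact, moments are continuous on it, and its members are determined by their moments. Hence if $Q_n\in\mathcal E_\lambda$, the $Q_n'$ have zero mean, and $\|\kappa_k(Q_n')-\kappa_k(Q_n)\|\to0$ for every $k$, then $d_2(Q_n',Q_n)\to0$. The converse holds if also $Q_n'\in\mathcal E_\lambda$.

(F2) If the $e_i$ are iid from $F\in\mathcal E_\lambda$ and $\sum a_i^2\le A$, then the distribution of $\sum a_ie_i$ is in $\mathcal E_{\lambda'}$, where $\lambda'$ depends only on $\lambda$, $A$, and $m$.

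To estimate the cumulants, divide $\exp(t^T\hat e_i)$ by its formal expected value and require the ratios to average one. That is, choose homogeneous polynomials $\hat\kappa_j$ of degree $j$ so that

$$\sum_{i=1}^n\exp\Big\{t^T\hat e_i-\sum_{j\ge2}\frac{\hat\kappa_j(t)}{j!}\sum_{l=1}^nM_{il}^j\Big\}=n \tag{6}$$

as a formal power series in $t$. The part of degree $k$ contains $\hat\kappa_k$ only through $-S_k\hat\kappa_k(t)/k!$, so (6) is solved recursively. Set $\hat\kappa_k=0$ if $S_k=0$. For $m=1$ and $t=1$, $\hat\kappa_2$ is the usual MSE and

$$\hat\kappa_3=S_3^{-1}\sum_i[\hat e_i^3-3\hat\kappa_2(1-h_i)\hat e_i].$$

The first theorem shows that the precision of $\hat\kappa_k$ is governed by $S_k$ alone, even if lower cumulants are estimated poorly.

**Theorem 1.** For $k\ge2$ there is a constant $C_k$, depending only on $k$ and $m$, such that for every design, every $F$ with $\sigma_k(F)<\infty$, and $0<\alpha<1$,

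$$P\big(\sqrt{S_k}\,\|\hat\kappa_k-\kappa_k(F)\|>C_k\,\sigma_k(F)^k\alpha^{-k/2}\big)\le\alpha.$$

**Proof.** The norm of a homogeneous polynomial of degree $k$ is bounded by a constant times its largest absolute value on a suitable finite set of unit vectors. So it is enough to take $m=1$. Center the errors, and write $\sigma=\sigma_k(F)$ and $\kappa_j=\kappa_j(F)$. Constants $C$ depend only on $k$.

Let $u_i$ be the $i$th column of $M$, and define the tensors $T_j=\sum_iu_i^{\otimes j}$. Since $u_i^Tu_l=M_{il}$, the Euclidean norm of $T_j$ is $\sqrt{S_j}$. Define symmetric random tensors $W_l$ by the power series in $z\in\mathbb R^n$

$$\exp\Big\{z^T\hat e-\sum_{j=2}^k\frac{\kappa_j}{j!}\langle T_j,z^{\otimes j}\rangle\Big\}=\sum_{l\ge0}\langle W_l,z^{\otimes l}\rangle. \tag{7}$$

The left side equals $\prod_i\sum_{b\ge0}P_b(e_i)(Mz)_i^b$, where $P_b(e)$ is the coefficient of $s^b$ in $\exp(se-\sum_{j=2}^k\kappa_js^j/j!)$. These Appell polynomials satisfy $P_0=1$, and for $1\le b\le k$ they have $EP_b(e)=0$ and $EP_b(e)^2\le C\sigma^{2b}$.

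Thus $W_l=M^{\otimes l}\tilde W_l$, where the $(i_1,\dots,i_l)$ entry of $\tilde W_l$ is $\frac1{l!}\prod_ib_i!P_{b_i}(e_i)$ and $b_i$ counts the occurrences of $i$. For $l\le k$, two entries are orthogonal in $L^2$ unless they involve the same set of indices. At most $l^l$ entries involve any one set. Since $M^{\otimes l}$ is an orthogonal projection, every nonrandom tensor $T$ satisfies

$$E\langle T,W_l\rangle^2\le C\sigma^{2l}\|T\|^2,\qquad l\le k. \tag{8}$$

Put $d_j=(\hat\kappa_j-\kappa_j)/j!$. Up to degree $k$, the $i$th term of (6) is (7) times $\exp\{-\sum_{j=2}^k d_j\langle T_j,z^{\otimes j}\rangle\}$, evaluated at $z=tu_i$. For $2\le r\le k$ with $S_r>0$, the coefficient of $t^r$ therefore gives

$$d_rS_r=\sum\frac{(-1)^q}{q!}\,d_{j_1}\cdots d_{j_q}\,\langle T_r,\,T_{j_1}\otimes\cdots\otimes T_{j_q}\otimes W_l\rangle. \tag{9}$$

The sum is over $q\ge0$, $l\ge0$, and $2\le j_1,\dots,j_q<r$ with $j_1+\dots+j_q+l=r$.

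By the Cauchy–Schwarz inequality, each inner product in (9) has the form $\langle T,W_l\rangle$ with $T$ nonrandom and $\|T\|^2\le S_rS_{j_1}\cdots S_{j_q}$. The number of these inner products depends only on $k$, and $W_0=1$. By (8) and Chebyshev's inequality, with probability at least $1-\alpha$ every one of them is bounded in absolute value by

$$C(\sigma/\sqrt\alpha)^l(S_rS_{j_1}\cdots S_{j_q})^{1/2}.$$

On this event, $\Delta_j=|d_j|\sqrt{S_j}$ satisfies $\Delta_r\le C\sum\Delta_{j_1}\cdots\Delta_{j_q}(\sigma/\sqrt\alpha)^l$. This also holds when $S_r=0$. Induction on $r$ gives $\Delta_r\le C(\sigma/\sqrt\alpha)^r$. □

For the converse we need distributions that differ in exactly one cumulant.

**Theorem 2.** Let $k\ge2$. There are $0<\epsilon\le1$ and $\lambda$, depending only on $k$ and $m$, with the following properties.

a) For real $|c|\le\epsilon$,

$$\chi_c(t)=(1+t_1^2)^{-1}\exp\{-|t|^2-\epsilon t_1^{2k}+c(\mathrm it_1)^k\} \tag{10}$$

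is the characteristic function of a distribution $F_c\in\mathcal E_\lambda$ with a density $f_c$.

b) For every design there is a prior on $B$ such that the resulting distributions $P_c$ of the training data, with errors from $F_c$, satisfy $\mathrm{TV}(P_c,P_0)\le|c|\sqrt{k!(1+S_k)}$.

c) There is $c_k>0$ such that, on every design, every estimator of $\kappa_k$ has error at least $c_k(1+S_k)^{-1/2}$ with probability at least $1/4$ for some $B$ and some $F_c$.

**Proof.** The coordinates after the first are independent normal and do not involve $c$, so take $m=1$.

a) Let $\phi$ be the standard normal density, and let $q$ be the real function with Fourier transform $\exp\{-t^2/2-\epsilon t^{2k}+c(\mathrm it)^k\}$. On the strip $|\mathrm{Im}\,t|\le2$, the quantity $|t|^k-\mathrm{Re}(t^{2k})$ is bounded above. So for $|c|\le\epsilon\le1$, the transform is bounded there by $C\exp\{-(\mathrm{Re}\,t)^2/2\}$.

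Move the inversion integral to the lines $\mathrm{Im}\,t=\pm2$. Dominated convergence gives $\sup_x\exp(2|x|)|q(x)-\phi(x)|\to0$ as $\epsilon\to0$, uniformly in $|c|\le\epsilon$. For the Laplace density $\ell(x)=\exp(-|x|)/2$,

$$|\ell*(q-\phi)|(x)\le\ell(x)\int\exp(|y|)\,|q-\phi|(y)\,dy,\qquad \ell*\phi(x)\ge\ell(x)\int\exp(-|y|)\phi(y)\,dy.$$

Hence for small $\epsilon$, the function $\ell*q$ is positive and at most a fixed multiple of $\ell$. It integrates to one. Take $f_c=\ell*q*\phi$. The mean is zero since $\chi_c'(0)=0$.

b) Let $XB\sim N_n(0,sH)$, put $\Sigma=I+sH$, and let $\phi_\Sigma$ be the $N_n(0,\Sigma)$ density. The data have density $p_c=\nu_c*\phi_\Sigma$, where $\nu_c$ is the product of $n$ copies of the probability density $\ell*q$.

The Fourier transform of $p_c$ depends on $c$ only through the factor $\exp\{c\sum_j(\mathrm it_j)^k\}$. Therefore $\partial p_c/\partial c=\nu_c*\mathcal D\phi_\Sigma$, where $\mathcal D=\sum_j(-\partial_j)^k$. It follows that

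$$\|\partial p_c/\partial c\|_1^2\le\int\frac{(\mathcal D\phi_\Sigma)^2}{\phi_\Sigma}=k!\sum_{i,j}\big((\Sigma^{-1})_{ij}\big)^k.$$

The equality comes from differentiating $\int\phi_\Sigma(y-a)\phi_\Sigma(y-b)/\phi_\Sigma(y)\,dy=\exp(a^T\Sigma^{-1}b)$ at $a=b=0$. Since $\Sigma^{-1}=M+H/(1+s)$, the last sum is at most $1+S_k$ for large $s$. Integrate in $c$.

c) Take $c=\epsilon/[2\sqrt{k!(1+S_k)}]$. Then $\mathrm{TV}(P_c,P_0)\le1/2$, while the $k$th cumulants differ by $k!c$. Le Cam's two point argument gives the result. □

Let $\tilde\kappa_k=\hat\kappa_k$ if $S_k\ge1$, and let $\tilde\kappa_k=0$ otherwise. By Theorem 1, $\tilde\kappa_k$ attains the rate in Theorem 2c) uniformly over $\mathcal E_\lambda$ and over designs. These bounds decide when the distribution of a contrast, or of the prediction error, can be estimated.

**Theorem 3.** Let $a=a^{(n)}$ be nonrandom real vectors with bounded Euclidean norm. Let $\tau_k=\sum_ia_i^k$, and let $Q_n(F)$ be the distribution of $\sum a_ie_i$ for $e_i$ iid from $F$. An estimator with $d_2(\hat Q_n,Q_n(F))\xrightarrow{P}0$ for every $F\in\mathcal E$ exists if and only if

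$$\frac{\tau_k^2}{1+S_k}\to0\quad\text{for every }k\ge2. \tag{11}$$

In particular, $F$ is consistently estimable over $\mathcal E$ if and only if every $S_k\to\infty$.

**Proof.** We have $\kappa_k(Q_n(F))=\tau_k\kappa_k(F)$. Under (11), Theorem 1 gives $\|\tau_k\tilde\kappa_k-\kappa_k(Q_n(F))\|\xrightarrow{P}0$ for each $k$.

List the zero mean, finitely supported distributions with rational atoms and weights. They approximate any member of $\mathcal E$ in any finite number of moments. Let $\hat Q_n$ be the first one that comes within $1/n$ of minimizing

$$\sum_{k\ge2}2^{-k}\min(1,\|\kappa_k(Q)-\tau_k\tilde\kappa_k\|).$$

Then $\|\kappa_k(\hat Q_n)-\kappa_k(Q_n(F))\|\xrightarrow{P}0$ for each $k$. Apply (F2) and (F1) along almost surely convergent subsequences.

If (11) fails, then for some $k$ and some subsequence, $S_k$ is bounded and $|\tau_k|$ is bounded away from zero. Fix $c>0$ so small that $\mathrm{TV}(P_c,P_0)\le1/2$ along this subsequence. The $k$th cumulants of $Q_n(F_c)$ and $Q_n(F_0)$ differ in norm by $k!c|\tau_k|$. By (F1) and (F2), their $d_2$ distance is bounded away from zero. A consistent estimator would then distinguish $P_c$ from $P_0$ with both error probabilities tending to zero, which is impossible. □

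If $\sum a_i^2=1$ and $\max|a_i|\to0$, then (11) reduces to $n-p\to\infty$. This is the asymptotically normal case of Huber (1973). In the paired design of Example 2, (11) holds for $e_1-e_2$ and fails for $e_1$.

## 3. Prediction Regions

The method replaces the pseudodata by all error distributions that are compatible with the residuals, and takes the union of the corresponding highest density regions.

Fix $0<\alpha<\delta/4$, and let $Z\sim N_m(0,I)$ be independent of the errors. For a distribution $G$, let $g_G$ be the density of

$$\xi=e_f-\sum_iw_ie_i+\alpha Z$$

when the errors are iid from $G$. This density is positive, real analytic, and vanishes at infinity, so each set on which it is constant has volume zero. For $0<\gamma<1$, let $U(G,\gamma)$ be the set of the form $\{g_G>b\}$ with $g_G$ probability $\gamma$.

Say that a distribution $G$ with finite moments *passes* if

$$\sqrt{S_k}\,\|\hat\kappa_k-\kappa_k(G)\|\le C_k\,\sigma_k(G)^k(2^k/\alpha)^{k/2},\qquad k=2,\dots,n. \tag{12}$$

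By Theorem 1, $G$ passes with probability at least $1-\alpha/2$ when the errors are iid from $G$. There are two versions of the region.

*Version I.* Let $\mathcal G$ be the set of passing distributions in $\mathcal E_{1/\alpha}$. Put $\rho=0$ and $\eta=3\alpha$.

*Version II.* Choose $\mu\in(0,1]$ from the design, and let $L=16\max_i|\hat e_i|/\mu$. Let $\mathcal G$ be the set of passing zero mean distributions whose support has diameter at most $L$. Put

$$\rho=\frac{2L}{\alpha}\sqrt{\frac{h_f}{n}},\qquad\eta=3\alpha+\frac{4+2n_\mu+288/\mu^2}{n}.$$

In both versions the prediction region is

$$\mathcal A_n=\hat y_f-\alpha Z+U_n,\qquad U_n=\bigcup_{G\in\mathcal G}U(G,1-\delta+\eta)+\{z:|z|\le\rho\}, \tag{13}$$

with $U_n=\mathbb R^m$ if $\eta\ge\delta$. By (2), $y_f\in\mathcal A_n$ if and only if $\xi\in U_n$, so neither coverage nor volume depends on $B$. The graph of $U_n$ is a projection of a Borel set, so both are well defined.

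Version II rests on the following technical theorem. It says that the residuals seldom hide a large error, whatever the error distribution.

**Theorem 4.** Let $e_1,\dots,e_n$ be exchangeable, let $D=\max_{i,j}|e_i-e_j|$, and let $0<\mu\le1$. For every design,

$$P\big(\max_i|\hat e_i|<\mu D/8\big)\le(2n_\mu+288/\mu^2)/n.$$

**Proof.** Condition on the $n$ values and label them, so that all $n!$ arrangements are equally likely. We may assume $D>0$. Call an arrangement *bad* if $\max|\hat e_i|<\mu D/8$.

Take two values at distance $D$. Every value is at distance at least $D/2$ from one of the two. So one of them, say $z$, is at distance at least $D/2$ from each member of a set $\Gamma$ of at least $n/2$ labeled values.

Fix any arrangement, and let $j$ be the position of $z$. Let $J$ be the set of positions $i$ that hold a member of $\Gamma$ and for which exchanging positions $i$ and $j$ gives a bad arrangement. This exchange adds $(M_{si}-M_{sj})d_i$ to residual $s$, where $d_i$ is $z$ minus the value at $i$. Here $D/2\le|d_i|\le D$.

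Suppose $J$ is not empty, and fix $l\in J$. For $i\in J$, compare residual $i$ in the bad arrangements obtained from $i$ and from $l$:

$$|(M_{ii}-M_{ij})d_i-(M_{il}-M_{ij})d_l|<\mu D/4.$$

If $M_{ii}\ge\mu$, this forces $2|M_{ij}|+|M_{il}|>\mu/4$. The columns of $M$ have norm at most one, so $\sum_i(2|M_{ij}|+|M_{il}|)^2\le9$. Hence $|J|\le n_\mu+144/\mu^2$.

Each bad arrangement is reached by such an exchange from at least $n/2$ arrangements. So the number $N$ of bad arrangements satisfies $Nn/2\le n!\,(n_\mu+144/\mu^2)$. □

**Theorem 5.** a) For every $n$, $X$, and $x_f$, Version I has $P(y_f\in\mathcal A_n)\ge1-\delta$ for all $F\in\mathcal E_{1/\alpha}$. Version II has $P(y_f\in\mathcal A_n)\ge1-\delta$ for every distribution $F$ on $\mathbb R^m$.

b) Suppose $h_f$ is bounded and (11) holds with $\tau_k=1+\sum_i(-w_i)^k$. For Version II, suppose also that $\mu$ satisfies (5). There is a sequence $\alpha=\alpha_n\to0$, not depending on $F$ or $B$, such that for every $F\in\mathcal E$ with a density $f$,

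$$P(y_f\in\mathcal A_n)\to1-\delta\quad\text{and}\quad\mathrm{vol}(\mathcal A_n)-v(g_n,1-\delta)\xrightarrow{P}0,$$

where $g_n$ is the density of $y_f-\hat y_f$.

c) If also $h_f\to0$, the region in b) is asymptotically optimal for every such $F$.

**Proof.** a) Assume $\eta<\delta$, since otherwise there is nothing to prove. In Version I, $y_f$ is covered whenever $F$ passes and $\xi\in U(F,1-\delta+\eta)$. This event has probability at least $1-\delta$.

For Version II we compare $F$ with a random bounded distribution. Let $D$ be as in Theorem 4, and let $e_0$ be one more independent error. If $\max_i|e_i-e_0|>D$, then deleting $e_0$ reduces the diameter of the $n+1$ points. At most two of the points have this property, so the event has probability at most $2/(n+1)$. Some fixed value of $e_0$ gives the same bound. After translating $F$, we may therefore assume that $P(\max|e_i|>D)\le2/n$.

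Rank the errors by norm, breaking ties with independent uniform variables. Let $\zeta$ consist of the top ranked training error $z$ and its uniform variable. Let $F_\zeta$ be the distribution of an error given that it ranks below $\zeta$. Given $\zeta$, the training errors can be generated by drawing $n$ values iid from $F_\zeta$ and replacing a uniformly chosen one by $z$.

From the same $n$ draws, form $e_1',\dots,e_n'$ by replacing each one independently by $z$ with probability $1/n$. Given $\zeta$, the $e_i'$ are iid from a mixture $G_\zeta$ whose support has diameter $d_\zeta\le2|z|$. Draw $e_f'$ from $G_\zeta$, maximally coupled to $e_f$ and conditionally independent of the other variables. There are four exceptional events.

1. *$G_\zeta$ does not pass.* Exactly one $e_i'$ is replaced with probability $(1-1/n)^{n-1}>1/3$, and given this, the $e_i'$ have the conditional distribution of the training errors. So this event has probability at most $3\alpha/2<2\alpha$.

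2. *$d_\zeta>L$.* By the choice of origin and Theorem 4, $d_\zeta\le2|z|\le2D\le L$ except with probability at most $(2+2n_\mu+288/\mu^2)/n$.

3. *$|\sum w_i(e_i-e_i')|>2d_\zeta\sqrt{h_f/n}/\alpha$.* Given $\zeta$, we have $E|e_i-e_i'|\le2d_\zeta/n$. Also $\sum|w_i|\le\sqrt{nh_f}$. Markov's inequality bounds the probability by $\alpha$.

4. *$e_f\ne e_f'$.* The distance $\mathrm{TV}(F,G_\zeta)$ is at most $1/n$ plus the conditional probability that a new error outranks $\zeta$. The latter has mean $1/(n+1)$, so this event has probability at most $2/n$.

The four bounds sum to $\eta$. Let $\xi'=e_f'-\sum w_ie_i'+\alpha Z$. Given $\zeta$, it lies in $U(G_\zeta,1-\delta+\eta)$ with probability $1-\delta+\eta$. Outside the four events, the centered version of $G_\zeta$ is in $\mathcal G$ and $|\xi-\xi'|\le\rho$. Hence $P(\xi\in U_n)\ge1-\delta$.

In both versions the argument also shows that $P(\mathcal G=\emptyset)\le\eta$.

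b) First keep $\alpha$ fixed. We show that, uniformly in $F\in\mathcal E_{1/\alpha}$, with probability tending to one either $\mathcal G$ is empty or

$$U(F,1-\delta)\subset U_n\subset U(F,1-\delta+4\alpha). \tag{14}$$

Let the true distributions be any sequence $F_n\in\mathcal E_{1/\alpha}$. Suprema over an empty $\mathcal G$ are taken to be zero. Note that $\eta\to3\alpha$.

The first step is to prove that

$$\rho\xrightarrow{P}0\quad\text{and}\quad\sup_{G\in\mathcal G}\sigma_k(G)=O_P(1)\ \text{ for every }k. \tag{15}$$

This is immediate for Version I. For Version II, (F2) and a union bound give $L=O_P(\mu^{-1}\log n)$, so $\rho\xrightarrow{P}0$ by (5). For even $k$ we have $S_k\ge(n-n_\mu)\mu^k$, so $L^k/\sqrt{S_k}\xrightarrow{P}0$. Since $\sigma_k(G)\le L$, Theorem 1 and (12) show that each even cumulant is $O_P(1)$ uniformly over $\mathcal G$.

If $e$ and $e'$ are iid from $G$, the moments of $t^T(e-e')$ are polynomials in the even cumulants of $G$. By Jensen's inequality they bound the even moments of $t^Te$. This proves (15).

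Now (12), (15), and Theorem 1 give, for every $k\ge2$,

$$\sup_{G\in\mathcal G}\|\kappa_k(G)-\kappa_k(F_n)\|=O_P\big((1+S_k)^{-1/2}\big).$$

Define $Q_n$ as in Theorem 3 with $a=(1,-w_1,\dots,-w_n)$. Multiplying by $|\tau_k|$ and using (11), (F1), and (F2) yields

$$\sup_{G\in\mathcal G}d_2(Q_n(G),Q_n(F_n))\xrightarrow{P}0.$$

By compactness it is enough to consider subsequences along which $Q_n(F_n)$ has a limit $Q$. Let $g$ be the density of $Q*N_m(0,\alpha^2I)$. Translation of a normal density is Lipschitz in both the supremum norm and the $L^1$ norm. So $g_G\to g$ in both norms, in probability and uniformly over $G\in\mathcal G\cup\{F_n\}$.

The function $b\mapsto\int_{g>b}g$ is continuous and strictly decreasing on $(0,\max g)$. Let $b(\gamma)$ be its inverse. The levels that define $U(F_n,1-\delta)$, $U(G,1-\delta+\eta)$, and $U(F_n,1-\delta+4\alpha)$ therefore converge, uniformly in $G$, to

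$$b(1-\delta)>b(1-\delta+3\alpha)>b(1-\delta+4\alpha).$$

Since $g$ is Lipschitz and $\rho\xrightarrow{P}0$, the claim about (14) follows.

For each integer $j>4/\delta$, choose $N_j$ so that with $\alpha=1/j$, the exceptional probability in this claim is at most $1/j$ for all $n\ge N_j$ and all $F\in\mathcal E_j$. Take $\alpha_n=1/j_n$, where $j_n\to\infty$ so slowly that $N_{j_n}\le n$ for large $n$. A fixed $F\in\mathcal E$ eventually lies in $\mathcal E_{j_n}$, and $P(\mathcal G=\emptyset)\le\eta\to0$. Thus (14) holds with probability tending to one.

Since $\xi$ has density $g_F$ and the two bounding sets in (14) are nonrandom, the coverage tends to $1-\delta$. On the event (14), the volume lies between $v(g_F,1-\delta)$ and $v(g_F,1-\delta+4\alpha_n)$.

The densities $g_n$ are convolutions of $f$ with a tight sequence of distributions. So they form a relatively compact set in $L^1$, and $\|g_F-g_n\|_1\to0$. Finally, $v(g,\cdot)$ is the inverse of the continuous concave function $s\mapsto\max\{\int_Ug:\mathrm{vol}(U)\le s\}$, which changes by at most $\|g-g'\|_1$ when $g$ is replaced by $g'$. Hence $v$ is jointly continuous for $0<\gamma<1$, and the volume claim follows.

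c) Now $\sum w_ie_i\xrightarrow{P}0$, so $g_n$ and $g_F$ tend to $f$ in $L^1$, and the volume tends to $v(f,1-\delta)$. Translation is continuous in $L^1$, so $\pi_n=\int_{U_n}f+o_P(1)$. By (14), $\pi_n\xrightarrow{P}1-\delta$. □

## 4. A Necessary and Sufficient Condition

Failure to estimate $F$ does not by itself rule out correct coverage, since one set might have the same probability under all the distributions that the data cannot distinguish. The next proof shows that no set of finite volume has this property for the family (10).

**Theorem 6.** For any sequence $(X,x_f)$ in model (1), the following are equivalent.

a) Some sequence of possibly randomized regions has $\pi_n\xrightarrow{P}1-\delta$ and volume $O_P(1)$ for every $F\in\mathcal E$ with a density.

b) Some such sequence is asymptotically optimal for every $F\in\mathcal E$ with a density.

c) $h_f\to0$, and $S_k\to\infty$ for every $k\ge2$.

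If c) and (5) hold, the region in b) can be chosen so that $P(y_f\in\mathcal A_n)\ge1-\delta$ for every $n$ and every distribution $F$.

**Proof.** Under c), $|\sum(-w_i)^k|\le h_f^{k/2}\to0$, so (11) holds for the prediction error. Theorem 5 then gives b) and the last statement. Clearly b) implies a).

To show that a) implies c), let $f_c$ be the family of Theorem 2 if $k\ge2$. If $k=1$, let $f_c$ be the normal density with mean $(c,0,\dots,0)^T$ and covariance $I$. In each case $\chi_c(t)=\chi_0(t)\exp\{c(\mathrm it_1)^k\}$, and $\chi_0(t)\exp(A|t_1|^k)$ is in $L^2$ for every $A$.

*Claim.* There are no data distributions $P_{n,c}$, data based sets $V_n$, and constant $K>0$ such that, for all small $c\ge0$:

(i) $\mathrm{TV}(P_{n,c},P_{n,0})\le Kc$ for all $n$,

(ii) $\mathrm{vol}(V_n)=O_P(1)$ under $P_{n,0}$, and

(iii) $\int_{V_n}f_c\to1-\delta$ in $P_{n,c}$ probability.

Suppose they exist. Let $c_j=c_02^{-j}$, where $c_0>0$ is small and $Kc_0\le1/2$. Choose $b$ with $\limsup P_{n,0}(\mathrm{vol}(V_n)>b)\le1/4$. For fixed $J$, consider the event

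$$\mathrm{vol}(V_n)\le b,\qquad\Big|\int_{V_n}f_{c_j}-(1-\delta)\Big|\le1/J\quad(j=1,\dots,J).$$

By (i) and (iii), its $P_{n,0}$ probability is at least $3/4-\sum_{j\ge1}Kc_j-o(1)\ge1/4-o(1)$. So for every $J$ some set satisfies these inequalities. The indicators of these sets are bounded in $L^2(\mathbb R^m)$. A weak limit point $u$ satisfies $\int uf_{c_j}=1-\delta$ for all $j\ge1$.

Let $\hat u$ be the Fourier transform of $u$, and define

$$\Psi(c)=(2\pi)^{-m}\int\overline{\hat u(t)}\,\chi_0(t)\exp\{c(\mathrm it_1)^k\}\,dt.$$

This is an entire function of $c$. By Plancherel's theorem $\Psi(c_j)=1-\delta$ for all $j$, and $c_j\to0$. Hence $\Psi$ is identically $1-\delta$.

For $c=\mathrm i^{1-k}s$ with $s$ real, the exponential is $\exp(\mathrm ist_1^k)$. The function $\overline{\hat u}\chi_0$ is integrable, and the measure that it defines has an absolutely continuous image under $t\mapsto t_1^k$. By the Riemann–Lebesgue lemma, $\Psi(\mathrm i^{1-k}s)\to0$ as $s\to\infty$. This contradiction proves the claim.

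Now assume a), and suppose $h_f\ge h>0$ along a subsequence. Use $N_m(0,I)$ errors. Let $B$ have first column $c(X^TX)^{-1}x_f/h_f$ and other columns zero. Then $y_f$ has the normal density $f_c$. The matrix $XB$ has Euclidean norm $c/\sqrt{h_f}$, so (i) holds with $K=h^{-1/2}$. The sets $V_n=\mathcal A_n$ contradict the claim for $k=1$. Hence $h_f\to0$.

Next suppose some $S_k$ is bounded along a subsequence. Take $P_{n,c}$ from Theorem 2b), which gives (i), and put $V_n=\mathcal A_n-\hat y_f$. The limits in a) are uniform in $B$, so they hold under the prior. This gives (ii). Since $\hat y_f-B^Tx_f=\sum w_ie_i\xrightarrow{P}0$, we have $\int_{V_n}f_c=\pi_n+o_P(1)$, which gives (iii). The claim is again contradicted. □

Two examples show that the remaining assumptions cannot simply be deleted. In both, $m=1$.

**Example 5.** Without a tail condition, divergence of all the $S_k$ does not make $F$ identifiable from the residuals. Take a one way layout with groups of fixed size $g\ge3$. Let $f$ be a symmetric density with all moments finite and with characteristic function $\chi$ supported in $[-1,1]$. For $\omega=g+1$, the density $f(x)[1+\cos(\omega x+\theta)]$ has characteristic function

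$$\chi(t)+\tfrac12\exp(\mathrm i\theta)\chi(t+\omega)+\tfrac12\exp(-\mathrm i\theta)\chi(t-\omega).$$

The joint characteristic function of the residuals in a group is a product of $g$ such factors, at arguments that sum to zero. A nonzero term must use the shifts $\omega$ and $-\omega$ equally often. So $\theta$ cancels.

**Example 6.** Condition (4) alone does not permit both optimality and finite sample coverage for all $F$. Let the first $q$ cases form one group, where $q\to\infty$ and $q=o(n)$. Give each remaining case its own mean $\theta_i$, and let $x_f$ be the average of their predictor vectors. Then $h_f=1/(n-q)$, so (4) holds by Example 2.

Suppose a region has volume $O_P(1)$ for $N(0,1)$ errors. Draw the $\theta_i$ iid from $N(0,n^4)$. To each normal error add, with probability $(nq)^{-1/2}$, an independent $N(0,n^4)$ outlier. With probability tending to one, the first group has no outlier and the remaining cases have at least one. Given these outliers, the data follow the normal model with a different $B$, so the volume is still $O_P(1)$.

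But given the data and the positions of the outliers, $B^Tx_f$ is normal with variance at least $n^2/2$. The coverage, averaged over the $\theta_i$, therefore tends to zero.

## 5. Discussion

For light tailed errors, the design determines through $h_f$ and the $S_k$ whether highest density region prediction is possible. These numbers can be computed before any response is observed, and a small $S_k$ identifies the cumulant that the experiment cannot measure. The ratio $n/p$ does not settle the matter: prediction fails in Example 3 with $p=0.8n$, yet succeeds at points of vanishing leverage in Example 4 with $p/n\to1$.

The results have several limits. The impossibility in Theorem 6 concerns conditional coverage that converges to the nominal level, and does not exclude conservative regions. When $h_f$ does not tend to zero, Theorem 5b) matches the best region of the form $\hat y_f+U$ with $U$ nonrandom and $F$ known. A different center may do better. The estimators (6) are easy to compute, but (13) is a union over an infinite family and $\alpha_n$ comes from a diagonal argument. No convergence rate or efficient algorithm is claimed for that region.

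## REFERENCES

Anscombe, F.J. (1961), "Examination of Residuals," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 1-36.

Bickel, P.J., and Freedman, D.A. (1983), "Bootstrapping Regression Models with Many Parameters," in *A Festschrift for Erich L. Lehmann*, Wadsworth, Belmont, CA, 28-48.

El Karoui, N., and Purdom, E. (2018), "Can We Trust the Bootstrap in High-Dimensions? The Case of Linear Models," *Journal of Machine Learning Research*, 19(5), 1-39.

Huber, P.J. (1973), "Robust Regression: Asymptotics, Conjectures and Monte Carlo," *The Annals of Statistics*, 1, 799-821.

Kotlarski, I. (1967), "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69-76.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J., and Wasserman, L. (2018), "Distribution-Free Predictive Inference for Regression," *Journal of the American Statistical Association*, 113, 1094-1111.

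Lei, L., and Bickel, P.J. (2021), "An Assumption-Free Exact Test for Fixed-Design Linear Models with Exchangeable Errors," *Biometrika*, 108, 397-412.

McCullagh, P., and Pregibon, D. (1987), "k-Statistics and Dispersion Effects in Regression," *The Annals of Statistics*, 15, 202-219.

Neyman, J., and Scott, E.L. (1948), "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1-32.

Olive, D.J. (2007), "Prediction Intervals for Regression Models," *Computational Statistics & Data Analysis*, 51, 3115-3122.

Olive, D.J. (2013), "Asymptotically Optimal Regression Prediction Intervals and Prediction Regions for Multivariate Data," *International Journal of Statistics and Probability*, 2, 90-100.

Olive, D.J. (2015), "Highest Density Region Prediction," preprint, Southern Illinois University.

Pukelsheim, F. (1980), "Multilinear Estimation of Skewness and Kurtosis in Linear Models," *Metrika*, 27, 103-113.

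Steinberger, L., and Leeb, H. (2023), "Conditional Predictive Inference for Stable Algorithms," *The Annals of Statistics*, 51, 290-311.

Stine, R.A. (1985), "Bootstrap Prediction Intervals for Regression," *Journal of the American Statistical Association*, 80, 1026-1031.

Zhang, Y., and Politis, D.N. (2023), "Bootstrap Prediction Intervals with Asymptotic Conditional Validity and Unconditional Guarantees," *Information and Inference*, 12, 157-209.
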